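# Optimal and Adaptive Linear Functional Estimation for Arbitrary Designs in Proportionally High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear functional of the least squares projection parameter when the dimension $p$ is comparable to, and may exceed, the sample size $n$. We assume four moments and a covariance condition number at most $\kappa$. We do not assume a linear model, sparsity, or any independence among the covariates. We prove that the minimax mean squared error has order $n^{-\alpha(\kappa,\gamma)}$. Here $\alpha$ is the elliptic-integral exponent found by Lu (2026) for linear models with independent-component designs, and $\gamma>1$ is a leverage ratio that replaces $p/n$. For $\gamma<1$ the parametric rate is attained. We also show that adaptation to $\kappa$ costs only a constant factor, both for estimators and for honest confidence intervals. Finally, we show that polynomial rates persist for all strongly monotone analytic estimating equations at every ratio $p/n\ge1$. This covers dense logistic, probit and log-linear regression with an unknown sub-Gaussian design.

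## 1. Introduction

A regression coefficient is often reported as the association between a covariate and a response after adjustment for the other covariates. This reading does not require a linear regression function. For iid observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, the quantity being estimated is the projection parameter $\beta=\Sigma^{-1}b$, where $\Sigma=\mathbb EXX^\top$ and $b=\mathbb EXY$ (Buja et al., 2019). We study $\beta_v=v^\top\beta$ for a given unit vector $v$, when $p$ is of order $n$ and nothing is sparse. We ask how well $\beta_v$ can be estimated if the law of $(X,Y)$ is restricted only through low-order moments.

The closest work is Lu (2026). It treats a correctly specified linear model with independent noise and design $X=\Sigma^{1/2}W$, where $W$ has independent coordinates with moments of all orders. If $p/n>1$ and the spectrum of $\Sigma$ lies in a known interval with endpoint ratio $\kappa$, the minimax mean squared error has order $n^{-\alpha(\kappa,p/n)}$, where $\alpha<1$ is a harmonic measure. The optimal estimator there calibrates sample resolvents through the Marchenko–Pastur equation. That equation fails for general designs, already for elliptical ones (El Karoui, 2009). It was therefore unclear whether the exponent belongs to the regression problem or to the random matrix model.

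Without such structure, the existing theory stops short of $p\asymp n$. Bias correction reaches dimensions of roughly $n^{2/3}$ for projection parameters (Chang et al., 2023) and for general estimating equations (Lin et al., 2024). Higher-order expansions (Robins et al., 2008; Zhou et al., 2021) go further. The widest range known to us under four moments is $p\log^2n=o(n)$, due to Chang and Kuchibhotla (2026). These methods expand around a consistent pilot estimator, which does not exist in our regime. In the proportional regime, results for nonlinear models rely on Gaussian or independent-component designs (Sur and Candès, 2019; Celentano and Wainwright, 2023; Chen et al., 2024).

A second difficulty is that the estimator of Lu (2026) needs a lower bound on the spectrum, and a cautious bound lowers its exponent. Experience with other linear functionals suggests that this cannot be fully repaired. Adaptation to smoothness costs a logarithm in squared error (Brown and Low, 1996), and honest confidence intervals do not adapt to it (Low, 1997). Honest intervals for a regression coefficient also fail to adapt to moderate sparsity (Cai and Guo, 2017).

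This paper has three main results. First, for the family $\mathcal P(n,p,\gamma,\kappa)$ of all laws with bounded fourth moments, condition number at most $\kappa$ and leverage ratio at most $\gamma$, specified in Section 2, we prove
$$
\inf_{\widetilde\beta_v}\ \sup_{P\in\mathcal P(n,p,\gamma,\kappa)}\mathbb E_P(\widetilde\beta_v-\beta_v)^2\asymp n^{-\alpha(\kappa,\gamma)}\qquad(\gamma>1).\tag{1}
$$
The risk is $O(1/n)$ when $\gamma<1$. Thus Gaussian linear models are least favorable up to constants, and $\gamma=1$ is the threshold for $\sqrt n$-estimation.

Second, given any crude bound $\kappa_0$, one estimator attains (1) simultaneously for all $\kappa\le\kappa_0$. One confidence interval is honest for $\kappa_0$ and has the optimal expected length $n^{-\alpha(\kappa,\gamma)/2}$ for every $\kappa\le\kappa_0$.

Third, for strongly monotone analytic estimating equations with $p\ge n$, we attain mean squared error $O(n^{-c/\log(2p/n)})$. The order of this exponent is optimal.

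Our least squares estimator uses the path $U$-statistics of Kong and Valiant (2018) and Chen et al. (2024), with a polynomial built from the filter of Lu (2026). The lower bound in (1) is a short reduction to Lu's Gaussian construction. The main new ingredient is Theorem 3.1, which bounds the variance of these $U$-statistics by the maximum of the polynomial on a disk of the exact critical radius. Its proof uses von Neumann's inequality and a count of overlapping paths, and no random matrix theory.

**Paper organization.** Section 2 defines the model family. Section 3 gives the estimator and its risk. Section 4 treats adaptation and confidence intervals. Section 5 gives the lower bound, and Section 6 treats nonlinear equations. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\phi\|_\Gamma=\sup_\Gamma|\phi|$. The falling factorial is $(n)_m=n(n-1)\cdots(n-m+1)$. The $m$th derivative $D^mT$ is a symmetric multilinear form. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that do not depend on $n$, $p$, $v$ or $P$.

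## 2. Problem Setup

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be iid with law $P$. An upper bound on $\Sigma$ is assumed known, and we rescale it to one. Fix $M\ge2$. For $\kappa>1$ and $\gamma>0$, let $\mathcal P(n,p,\gamma,\kappa)$ contain all laws such that
$$
\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \|Y\|_4\le M,\qquad \|u^\top X\|_4\le M\|u\|\ \text{ for all }u\in\mathbb R^p,\tag{2}
$$
$$
\mathbb E\big[(X^\top\Sigma^{-1}X)\,XX^\top\big]\preceq\gamma n\,\Sigma.\tag{3}
$$

We call $\gamma$ the *leverage ratio*. Condition (3) only fixes the value of a constant, since (2) and the Cauchy–Schwarz inequality imply it with $\gamma=\kappa^2M^4p/n$.

Put $W=\Sigma^{-1/2}X$. Then (3) holds if $\|W\|^2\le\gamma n$ almost surely. It also always holds with $\gamma n=p+\kappa M^2\{\operatorname{Var}\|W\|^2\}^{1/2}$. If $W$ has independent centered coordinates, it holds with $\gamma n=p-1+\max_j\mathbb EW_j^4$. The models of Lu (2026) are therefore included, with $\gamma=p/n+O(1/n)$.

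In Sections 3–5, unless stated otherwise, $\gamma$ may vary with $n$ inside a fixed compact subset of $(1,\infty)$.

### 2.1 The Exponent and Its Filter

Let $\mathbf F(\varphi\mid m)=\int_0^\varphi(1-m\sin^2t)^{-1/2}dt$ and $\mathbf K(m)=\mathbf F(\pi/2\mid m)$. For $\kappa,\gamma>1$, set $\rho_0=\frac{\sqrt\gamma-1}{\sqrt\gamma+1}$, $\rho=\frac{\sqrt\gamma-1+1/\kappa}{\sqrt\gamma+1-1/\kappa}$, and
$$
\alpha(\kappa,\gamma)=1-\frac{\mathbf F(\arcsin(\rho_0/\rho)\mid\rho^2)}{\mathbf K(\rho^2)},\qquad h(\kappa,\gamma)=\frac{\pi\mathbf K(\rho^2)}{\mathbf K(1-\rho^2)}.\tag{4}
$$

We use the following facts from Lu (2026, Section 3.1 and Appendix H, with margin $\delta=0$). The function $\alpha$ is smooth, and $\alpha(\cdot,\gamma)$ is a decreasing bijection from $(1,\infty)$ to $(0,1)$. For every integer $K\ge0$ there is an explicit function $f_K$, holomorphic near the disk $|\lambda-1|\le\sqrt\gamma$ and real on the real axis, such that
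$$
f_K(0)=1,\qquad \sup_{[1/\kappa,1]}|f_K|\le2e^{-Kh\alpha},\qquad \sup_{|\lambda-1|=\sqrt\gamma}|f_K|\le2e^{Kh(1-\alpha)}.\tag{5}
$$
Here $f_0\equiv1$. It is clear from (4) that $h$ decreases in $\kappa$.

## 3. The Estimator

We first recall unbiased estimation of a polynomial of a mean. Let $\xi(Z)$ be a square-integrable vector, and let $T(x)=\sum_kT_k[x,\ldots,x]$ be a polynomial of degree at most $n$, with $T_k$ symmetric and $k$-linear. The $U$-statistic for $T(\mathbb E\xi)$ is
$$
\widehat T=\sum_k\frac1{(n)_k}\sum_{i_1,\ldots,i_k\ \text{distinct}}T_k[\xi(Z_{i_1}),\ldots,\xi(Z_{i_k})].\tag{6}
$$

Take $\xi(Z)=(XX^\top,XY)$. For a real polynomial $\phi$ and symbols $a,a'\in\{v,b\}$, let $\widehat T_{aa'}(\phi)$ be the $U$-statistic for $a^\top\phi(\Sigma)a'$. For example,
$$
\widehat T_{vb}(\lambda^k)=\frac1{(n)_{k+1}}\sum_{i_0,\ldots,i_k\ \text{distinct}}(v^\top X_{i_0})(X_{i_0}^\top X_{i_1})\cdots(X_{i_{k-1}}^\top X_{i_k})Y_{i_k}.\tag{7}
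$$
Given a real polynomial $g$ with $g(0)=1$, which we call a filter, define
$$
\widehat\beta_v(g)=\widehat T_{vb}\Big(\frac{1-g(\lambda)}{\lambda}\Big),\qquad\text{so that}\qquad \mathbb E\widehat\beta_v(g)-\beta_v=-v^\top g(\Sigma)\beta.\tag{8}
$$

### 3.1 Bias–Variance Trade-Off

The useful filters have degree of order $\log n$. Losing even a constant factor per degree in the variance would therefore change the exponent. The next theorem, proved in Appendix A.2, has no such loss.

**Theorem 3.1.** *Let $P$ satisfy (2) and (3) with some $\gamma>0$. Suppose that $0<\vartheta<R$ and*
$$
\|I-\Sigma\|\le\vartheta,\qquad\|I-\Sigma+\sqrt\gamma\,\Sigma\|\le R.
$$
*Let $\Gamma=\{\mu\in\mathbb C:|\mu-1|=R\}$. For $n\ge n_0$, all $a,a'\in\{v,b\}$ and every real polynomial $\phi$ of degree at most $n^{1/50}$,*
$$
\operatorname{Var}\widehat T_{aa'}(\phi)\le\frac Cn\|\phi\|_\Gamma^2.
$$
*The constants $C$ and $n_0$ are locally bounded functions of $(M,\gamma,\vartheta,R)$ alone.*

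When $\gamma>1$ we take $\vartheta=1$ and $R=\sqrt\gamma$, so the constants do not depend on $\kappa$. The maximum principle gives $\|g\|_\Gamma\ge1$, and hence $\|(1-g)/\lambda\|_\Gamma\le2\|g\|_\Gamma/(\sqrt\gamma-1)$. Since $\|b\|\le M$, we obtain
$$
\mathbb E(\widehat\beta_v(g)-\beta_v)^2\le\kappa^2M^2\sup_{[1/\kappa,1]}|g|^2+\frac Cn\|g\|_\Gamma^2.\tag{9}
$$

The following proposition, proved in Appendix A.5, turns (5) into a nonnegative polynomial. Nonnegativity will be needed in Section 4.

**Proposition 3.2.** *Let $R=\sqrt\gamma$. For $n\ge n_0$, with $n_0$ independent of $\kappa$, there is a polynomial $g^{\kappa}$ of degree at most $4\lceil4\log n/\log\gamma\rceil$ such that $g^\kappa\ge0$ on $\mathbb R$, $g^\kappa(0)=1$, and*
$$
\sup_{[1/\kappa,1]}g^\kappa\le16e^{2h}n^{-\alpha/2},\qquad\|g^\kappa\|_\Gamma\le49\,n^{(1-\alpha)/2},\tag{10}
$$
*where $\alpha=\alpha(\kappa,\gamma)$ and $h=h(\kappa,\gamma)$.*

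Combining these two results gives the upper bound.

**Theorem 3.3.** *Fix $\kappa>1$. For $\gamma>1$ and all large $n$,*
$$
\sup_{P\in\mathcal P(n,p,\gamma,\kappa)}\mathbb E_P(\widehat\beta_v(g^\kappa)-\beta_v)^2\lesssim n^{-\alpha(\kappa,\gamma)}.
$$
*For fixed $\gamma<1$, the filter $g(\lambda)=(1-\lambda)^{\lceil\kappa\log n\rceil}$ has risk $O(1/n)$ uniformly over $\mathcal P(n,p,\gamma,\kappa)$.*

**Remark 3.4.** Replacing $\widehat T_{vb}$ in (8) by $\widehat T_{bb}$ or $\widehat T_{vv}$ gives the same upper bounds for the explained second moment $b^\top\Sigma^{-1}b$ and for $v^\top\Sigma^{-1}v$.

### 3.2 Computation

The estimator can be computed in randomized polynomial time by color coding (Alon et al., 1995), which Hopkins and Steurer (2017) used for similar path sums. Let $U$ be the statistic (7), of order $D=k+1$. Give each observation an independent uniform color from $\{1,\ldots,D\}$. For sets of colors $S$, compute
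$$
y_{\{c\}}=\sum_{i\text{ of color }c}X_iY_i,\qquad y_S=\sum_{c\in S}\ \sum_{i\text{ of color }c}X_iX_i^\top y_{S\setminus\{c\}}.
$$
This takes $O(2^Dnp)$ operations. With $\varpi=D!/D^D\ge e^{-D}$, the statistic $U^*=v^\top y_{\{1,\ldots,D\}}/(\varpi\,(n)_D)$ has conditional mean $U$ given the data.

Any two terms of a symmetrized $U$-statistic have a nonnegative expected product. Hence $\mathbb EU^{*2}\le\varpi^{-1}\mathbb EU^2\le C^D$, by Theorem 3.1. Our filters have degree $O(\log n)$ and coefficients of size $n^{O(1)}$. Averaging over $n^{O(1)}$ colorings therefore adds a centered error of variance at most $1/n$, which affects none of our bounds. The statistics $\widehat T_{vv}$ and $\widehat T_{bb}$ are handled in the same way.

## 4. Adaptive Inference

The bias in (8) is as hard to estimate as $\beta_v$ itself. For a nonnegative filter, however, it has an estimable upper bound. If $\Sigma\succeq\kappa_0^{-1}I$, expanding in an eigenbasis of $\Sigma$ gives
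$$
|v^\top g(\Sigma)\Sigma^{-1}b|\le\kappa_0\Delta(g),\qquad\Delta(g)=\tfrac12\big\{v^\top g(\Sigma)v+b^\top g(\Sigma)b\big\}.\tag{11}
$$
This is a statistical analogue of residual bounds for Krylov methods (Golub and Meurant, 2010). The statistic $\widehat\Delta(g)=\{\widehat T_{vv}(g)+\widehat T_{bb}(g)\}/2$ is unbiased for $\Delta(g)$. Up to a constant, it obeys the same variance bound as $\widehat\beta_v(g)$.

For integers $0\le j<\frac12\log n$, put $s_j=e^{-j}$. Let $g_0\equiv1$. For $j\ge1$, let $g_j=g^{\kappa_{(j)}}$, where $\kappa_{(j)}$ solves $\alpha(\kappa_{(j)},\gamma)=2j/\log n$. Given a crude bound $\kappa_0>1$, define
$$
\widehat w_j=|\widehat\Delta(g_j)|+s_j,\qquad I_j=\big[\widehat\beta_v(g_j)-\kappa_0\widehat w_j,\ \widehat\beta_v(g_j)+\kappa_0\widehat w_j\big],\qquad \widehat w=\min_j\widehat w_j.
$$
Start from zero and project successively onto $I_0,I_1,I_2,\ldots$. Call the final point $\widehat\beta_v^{\rm ad}$. The next theorem is proved in Appendix B.

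**Theorem 4.1.** *There are constants $A\ge1$ and $n_0$, depending only on $M$ and the range of $\gamma$, with the following property. For $\varepsilon\in(0,1)$, let $\mathrm{CI}$ be the interval with center $\widehat\beta_v^{\rm ad}$ and radius $\kappa_0(10A/\varepsilon)^2\widehat w$. Then, for $n\ge n_0$,*
$$
\inf_{P\in\mathcal P(n,p,\gamma,\kappa_0)}P(\beta_v\in\mathrm{CI})\ge1-\varepsilon.
$$
*Moreover, for every $\kappa\in(1,\kappa_0]$ and $P\in\mathcal P(n,p,\gamma,\kappa)$,*
$$
\mathbb E_P(\widehat\beta_v^{\rm ad}-\beta_v)^2\le C_\kappa\,\kappa_0^2\,n^{-\alpha(\kappa,\gamma)},\qquad\mathbb E_P|\mathrm{CI}|\le C_\kappa\,\varepsilon^{-2}\kappa_0\,n^{-\alpha(\kappa,\gamma)/2},
$$
*where $C_\kappa$ does not depend on $\kappa_0$ or $\varepsilon$.*

**Remark 4.2.** The exponent depends on the true $\kappa$, while $\kappa_0$ enters only as a factor. If no bound is available, $\kappa_0$ may tend to infinity arbitrarily slowly. The upper spectral bound and $\gamma$ remain inputs, and the interval also uses $M$. The interval rests on moment bounds and is conservative. We have not optimized constants, and we do not prove a normal limit.

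## 5. Information-Theoretic Lower Bound

The following theorem, proved in Appendix C, shows that the rates in Theorems 3.3 and 4.1 are optimal for $\gamma>1$. It completes (1).

**Theorem 5.1.** *Fix $\kappa>1$ and suppose $3\gamma n/M^4\le p+2\le\gamma n$. For every unit vector $v$ and all large $n$,*
$$
\inf_{\widetilde\beta_v}\ \sup_{P\in\mathcal P(n,p,\gamma,\kappa)}\mathbb E_P(\widetilde\beta_v-\beta_v)^2\gtrsim n^{-\alpha(\kappa,\gamma)}.
$$
*Every interval with coverage at least $3/4$ on this family has maximal expected length $\gtrsim n^{-\alpha(\kappa,\gamma)/2}$.*

The admissible range of $p$ can include $p<n$. It is the leverage ratio, and not the dimension ratio, that determines the exponent.

**Remark 5.2.** Four moments cannot be replaced by $q\in(2,4)$ moments. Start from $X\sim N(0,cI)$ and $Y=0$, with $1/\kappa<c<1$ and $p\le\gamma n/2$. With probability $1/(4n)$, replace $(X,Y)$ by $(n^{1/q}v,\pm n^{1/q})$. For large $n$, both resulting laws satisfy the spectral bounds and (3), and their $q$th moments are bounded. The two samples are within total variation $1/4$, while their targets differ by order $n^{2/q-1}$. The risk is thus at least of order $n^{4/q-2}$, which exceeds $n^{-\alpha}$ when $\alpha$ is close to one.

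## 6. Application to Nonlinear Estimating Equations

Lu (2026) interprets the optimal estimator as an aggregate of ridge estimators with complex penalties. In effect, the population ridge path is continued analytically to zero penalty. We now show that this idea does not depend on linearity.

Let $Z_1,\ldots,Z_n$ be iid in an arbitrary space. Let $\psi(z,\theta)\in\mathbb R^p$ and $\tau(z,\theta)\in\mathbb R$ be known functions, with $\theta\in\mathbb R^p$, and put $\xi=(\psi,\tau)$. A bar denotes expectation over $Z$. The parameter $\beta$ solves $\bar\psi(\beta)=0$, and the target is $\bar\tau(\beta)$. The choice $\tau=v^\top\theta$ gives $\beta_v$.

**Assumption 6.1.** Let $M,B\ge1$ and $\ell,\omega\in(0,1]$ be known constants. Let $\mathbb B=\{\theta\in\mathbb R^p:\|\theta\|\le B\}$ and $\Omega=\{\theta\in\mathbb C^p:\operatorname{dist}(\theta,\mathbb B)<\omega\}$.

1. Each $\xi(z,\cdot)$ extends holomorphically to $\Omega$, and $\|u^\top\xi(Z,\theta)\|_2\le M\|u\|$ for all $\theta\in\Omega$ and $u\in\mathbb C^{p+1}$.
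2. We have $\|\beta\|\le B-\omega$, and $u^\top D\bar\psi(\theta)u\ge\ell\|u\|^2$ for all $\theta\in\mathbb B$ and $u\in\mathbb R^p$.

Define the population ridge path and the target along it by
$$
(1-t)\theta(t)+t\,\bar\psi(\theta(t))=0,\qquad F(t)=\bar\tau(\theta(t)).\tag{12}
$$
Thus $\theta(0)=0$ and $F(1)=\bar\tau(\beta)$. Lemma D.1 shows that $F$ is holomorphic on $\mathcal S=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\}$, for an explicit $\delta$ independent of $p$.

We continue $F$ from $0$ to $1$ by the classical method of conformal substitution. Put $c_\delta=1-\frac12e^{-2/\delta}$ and
$$
\chi(s)=-\frac\delta2\log(1-c_\delta s),\qquad q=\frac{1-e^{-2/\delta}}{c_\delta}<1,\qquad T^{(K)}=\sum_{k=0}^K\frac{(F\circ\chi)^{(k)}(0)}{k!}\,q^k.\tag{13}
$$
Note that $\chi(0)=0$ and $\chi(q)=1$.

Equation (12) reads $\theta=t\{\theta-\bar\psi(\theta)\}$. Comparing powers of $t$ shows that $F^{(k)}(0)$ is a known polynomial of degree at most $k+1$ in the derivatives of $\bar\xi$ at zero of order at most $k$. These derivatives are means of observable vectors. Hence $T^{(K)}$ has a $U$-statistic $\widehat T^{(K)}$ as in (6), and no pilot estimator is needed. The next two results are proved in Appendix D.

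**Theorem 6.2.** *Under Assumption 6.1 there are $c,C,C_0>0$, depending only on $(M,B,\ell,\omega)$, such that for all $p\ge n\ge2$ and $K=\lfloor\log n/\{2\log(C_0p/n)\}\rfloor$,*
$$
\mathbb E\big(\widehat T^{(K)}-\bar\tau(\beta)\big)^2\le C\,n^{-c/\log(2p/n)}.
$$
*The rate is polynomial when $p=O(n)$, and the estimator is consistent when $p=n^{1+o(1)}$.*

**Corollary 6.3.** *Let $M_0\ge1$. Suppose that $\mathbb E\exp\{(u^\top X)^2/M_0^2\}\le2$ and $\mathbb E(u^\top X)^2\ge1/M_0$ for all unit vectors $u$. Suppose also that $\|Y\|_4\le M_0$ and $\|\beta\|\le M_0$. With no other condition on the law of $X$, the rate of Theorem 6.2 is attained for the following targets:*

1. *the functional $\beta_v$ in logistic, probit and log-linear regression;*
2. *the average treatment effect under unconfoundedness, when the propensity score is logistic with coefficient $\beta$ and the outcome regression is arbitrary.*

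**Remark 6.4.** Least squares under (2) satisfies Assumption 6.1 with suitable constants. For fixed $\kappa$, we have $\alpha(\kappa,\gamma)=O(1/\log\gamma)$ as $\gamma\to\infty$ (Lu, 2026, Appendix H.3). By Theorem 5.1, the exponent in Theorem 6.2 therefore has the best possible order in $p/n$ at this level of generality. We do not determine the exact exponent of any particular nonlinear model.

## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, I. *Comm. Pure Appl. Math.* 14.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Buja, A. et al. (2019). Models as approximations I: Consequences illustrated with linear regression. *Statist. Sci.* 34.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* 45.

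Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: Beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *Ann. Statist.* 28.

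Golub, G. H. and Meurant, G. (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

von Neumann, J. (1951). Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.* 4.

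Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116.

Voiculescu, D., Dykema, K. and Nica, A. (1992). *Free Random Variables*. American Mathematical Society.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

# Appendix

**Notation in Appendix.** The constant $C$ may change between lines and depends only on the quantities allowed in the statement being proved. In Appendix A, $z=(x,y)$ denotes a value of $Z$, and $w=\Sigma^{-1/2}x$. For a permutation $\pi$, we write $f^\pi(z_1,\ldots,z_m)=f(z_{\pi(1)},\ldots,z_{\pi(m)})$.

We use two classical inequalities.

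- *Von Neumann (1951).* If $\mathbf A$ is a Hilbert space operator with $\|\mathbf A-I\|\le R$, then $\|\phi(\mathbf A)\|\le\sup_{|\mu-1|=R}|\phi(\mu)|$ for every polynomial $\phi$.
- *Finner (1992).* Let each function $F_j$ depend on a subset $S_j$ of a family of independent variables. If $\sum_{j:\,i\in S_j}1/q_j\le1$ for every variable $i$, then $\mathbb E\prod_j|F_j|\le\prod_j\|F_j\|_{q_j}$.

## A. Proofs of Upper Bounds

### A.1 The Variance of a Polynomial $U$-Statistic

The first lemma is a form of the variance formula of Hoeffding (1948).

**Lemma A.1.** *Let $\xi_i=\xi(Z_i)$ and $\bar\xi=\mathbb E\xi_1$. The statistic (6) has mean $T(\bar\xi)$, and*
$$
\operatorname{Var}\widehat T\le\sum_{m=1}^{\deg T}\frac{\|D^mT(\bar\xi)[\xi_1,\ldots,\xi_m]\|_2^2}{m!\,(n)_m}.
$$

*Proof.* Substituting $\xi_i=\bar\xi+(\xi_i-\bar\xi)$ in (6) gives
$$
\widehat T=T(\bar\xi)+\sum_{m=1}^{\deg T}\frac1{(n)_m}\sum_{i_1<\cdots<i_m}D^mT(\bar\xi)[\xi_{i_1}-\bar\xi,\ldots,\xi_{i_m}-\bar\xi].
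$$
The summands are centered and orthogonal, and there are $(n)_m/m!$ of order $m$. Centering in each variable is an orthogonal projection in $L^2(P^m)$. Removing the centering can therefore only increase the norm. ∎

### A.2 The Boundary-Norm Bound

*Proof of Theorem 3.1.* We express the derivatives in Lemma A.1 as sums over paths, and then bound aligned and crossing pairs of paths separately.

*Preliminary bounds.* By separating real and imaginary parts, (2) and (3) give, for $u\in\mathbb C^p$,
$$
\|u^\top X\|_4\le M\|u\|,\qquad\mathbb E\,\|W\|^2|u^\top W|^2\le\gamma n\|u\|^2.\tag{A.1}
$$
Summing the second inequality over a basis gives $p^2\le\mathbb E\|W\|^4\le\gamma np$. Hence $p\le\gamma n$ and
$$
\mathbb E\|X\|^4\le(\gamma n)^2.\tag{A.2}
$$
Let $G_\mu=(\Sigma-\mu I)^{-1}$. For $\mu\in\Gamma$ and an eigenvalue $\lambda$ of $\Sigma$, we have $|\lambda-\mu|\ge R-(1-\lambda)\ge\max\{R-\vartheta,\sqrt\gamma\lambda\}$. Thus
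$$
\|G_\mu\|\le(R-\vartheta)^{-1},\qquad\|\Sigma G_\mu\|\le\gamma^{-1/2}\qquad(\mu\in\Gamma).\tag{A.3}
$$

*Path kernels.* Let $y_a=y$ if the symbol $a$ is $b$, and $y_a=0$ if it is $v$. Put $e_\mu(z)=y_a-x^\top G_\mu a$ and $e'_\mu(z)=y_{a'}-x^\top G_\mu a'$. On $\Gamma$, both have $L^4$ norm at most $C$. Define
$$
f_{m,\mu}=(-1)^m\,e_\mu(z_1)\prod_{i=1}^{m-1}(x_i^\top G_\mu x_{i+1})\,e'_\mu(z_m),\qquad f_m=-\frac1{2\pi i}\oint_\Gamma\phi(\mu)f_{m,\mu}\,d\mu.\tag{A.4}
$$
The function $f_m$ is real by conjugation symmetry.

Differentiating $a^\top G_\mu a'$ in the direction $(xx^\top,xy)$ replaces one factor $G_\mu$ by $-G_\mu xx^\top G_\mu$, or one factor $b$ by $xy$. Its $m$th derivative is therefore $\sum_\pi f_{m,\mu}^\pi$, with an extra term $y_ay_{a'}$ when $m=1$. That term is free of $\mu$ and integrates to zero against $\phi$. By Cauchy's formula, the $m$th derivative of $a^\top\phi(\Sigma)a'$ is $\sum_\pi f_m^\pi$.

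Let $D=\deg\phi+2$. For large $n$ and $m\le D$, we have $(n)_m\ge n^m/2$. Lemma A.1 gives
$$
\operatorname{Var}\widehat T_{aa'}(\phi)\le2\sum_{m=1}^Dn^{-m}\sum_\pi|\mathbb Ef_mf_m^\pi|.\tag{A.5}
$$

*Summation.* Let $r(\pi)$ be the number of undirected edges of the path $1,2,\ldots,m$ that are absent from the path $\pi(1),\ldots,\pi(m)$. We need the following two lemmas, proved in Appendices A.3 and A.4.

**Lemma A.2 (Aligned paths).** $\sum_{m\ge1}n^{-m}\|f_m\|_2^2\le C\|\phi\|_\Gamma^2/n$.

**Lemma A.3 (Crossing paths).** *If $r=r(\pi)\ge1$ and $\mu,\nu\in\Gamma$, then $|\mathbb Ef_{m,\mu}f_{m,\nu}^\pi|\le n^{m-1}(Cn^{-1/25})^r$.*

Only the identity and the reversal have $r=0$. By the Cauchy–Schwarz inequality and Lemma A.2, they contribute at most $C\|\phi\|_\Gamma^2/n$ to (A.5).

A permutation with $r(\pi)=r$ is determined by the missing edges and by the order and orientation of the $r+1$ remaining pieces. The number of such permutations is at most
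$$
\binom{m-1}r(r+1)!\,2^{r+1}\le2(4m)^r.
$$
By (A.4) and Lemma A.3, the terms with $r\ge1$ contribute at most
$$
\frac{C\|\phi\|_\Gamma^2}n\sum_{m\le D}\sum_{r\ge1}(4Cmn^{-1/25})^r\le\frac{C\|\phi\|_\Gamma^2}n\,D^2n^{-1/25}
$$
for large $n$. Since $D\le n^{1/50}+2$, the theorem follows. ∎

### A.3 Aligned Paths

*Proof of Lemma A.2.* The term $m=1$ is bounded by the $L^4$ bounds on $e_\mu$ and $e'_\mu$. We represent all remaining terms through a single operator. It acts on a full Fock space, a standard construction in free probability (Voiculescu et al., 1992).

*The operator.* On $\mathcal H=\bigoplus_{m\ge1}L^2(P^m;\mathbb C^p)$, let matrices act pointwise, and define
$$
(\mathbf Tu)(z_1,\ldots,z_{m+1})=n^{-1/2}x_1x_1^\top u(z_2,\ldots,z_{m+1}),\qquad\mathbf A=\Sigma+\mathbf T.
$$
By (A.1), $\|\Sigma^{-1/2}\mathbf T\Sigma^{-1/2}\|\le\sqrt\gamma$. Put $Q=I-\Sigma+\sqrt\gamma\Sigma$. For unit vectors $u,u'\in\mathcal H$,
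$$
\begin{aligned}
|\langle(\mathbf A-I)u,u'\rangle|&\le\|(I-\Sigma)^{1/2}u\|\,\|(I-\Sigma)^{1/2}u'\|+\sqrt\gamma\,\|\Sigma^{1/2}u\|\,\|\Sigma^{1/2}u'\|\\
&\le\langle Qu,u\rangle^{1/2}\langle Qu',u'\rangle^{1/2}\le R.
\end{aligned}
$$
Thus $\|\mathbf A-I\|\le R$.

*The end factors.* For $|\mu-1|>\vartheta$, we have $e_\mu=\sum_{j\ge0}e^{(j)}(\mu-1)^{-j}$, where $e^{(0)}=y_a$ and $e^{(j)}=x^\top(\Sigma-I)^{j-1}a$ for $j\ge1$. Define $e'^{(j)}$ in the same way. Both have $L^4$ norm at most $C\vartheta^j$.

Let $u_k(z)=n^{-1/2}x\,e'^{(k)}(z)$, an element of the first summand of $\mathcal H$. Let
$$
(E_ju)(z_1,\ldots,z_{m+1})=e^{(j)}(z_1)\,x_1^\top u(z_2,\ldots,z_{m+1}).
$$
The operator $E_j$ maps $\mathcal H$ into $\bigoplus_{m\ge2}L^2(P^m)$. By the Cauchy–Schwarz inequality, (A.1) and (A.2), we have $\|E_j\|\le C\vartheta^j$ and $\|u_k\|\le C\vartheta^k$.

*The contour integral.* Enlarge the contour in (A.4) until the series $(\mathbf A-\mu)^{-1}=\sum_{l\ge0}(-G_\mu\mathbf T)^lG_\mu$ converges on it. Comparing the term $l=m-2$ with (A.4) gives
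$$
\big(n^{-m/2}f_{m,\mu}\big)_{m\ge2}=n^{-1/2}\sum_{j,k\ge0}(\mu-1)^{-j-k}E_j(\mathbf A-\mu)^{-1}u_k.
$$
Let $\phi_j$ be the polynomial part of $\phi(\lambda)/(\lambda-1)^j$. Integrating against $-\phi(\mu)/(2\pi i)$ yields
$$
\big(n^{-m/2}f_m\big)_{m\ge2}=n^{-1/2}\sum_{j,k\ge0}E_j\,\phi_{j+k}(\mathbf A)\,u_k.
$$
Each term of the Taylor expansion of $\phi$ at $1$ is bounded by $\|\phi\|_\Gamma$ on $\Gamma$. Hence $\|\phi_j\|_\Gamma\le(j+1)R^{-j}\|\phi\|_\Gamma$. By von Neumann's inequality, the norm of the last display is at most
$$
Cn^{-1/2}\|\phi\|_\Gamma\sum_{j,k\ge0}(j+k+1)(\vartheta/R)^{j+k}\le Cn^{-1/2}\|\phi\|_\Gamma.\qquad∎
$$

### A.4 Crossing Paths

*Proof of Lemma A.3.* Put $k_\mu(z,z')=n^{-1/2}x^\top G_\mu x'$. Then $n^{-(m-1)}f_{m,\mu}f_{m,\nu}^\pi$ is a product of four end factors and one kernel for each edge of each path. We first record three bounds on these kernels.

*Kernel bounds.* By (A.1)–(A.3),
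$$
\|k_\mu\|_4^4\le Cn^{-2}\,\mathbb E\|X\|^4\le C.\tag{A.6}
$$
Hölder's inequality and (A.1) give $\|\mathbb E[H(Z)X]\|\le M\|H\|_{4/3}$ for every function $H$. For independent $Z,Z'$, it follows that
$$
|\mathbb E\,k_\mu(Z,Z')H(Z)H'(Z')|\le Cn^{-1/2}\|H\|_{4/3}\|H'\|_{4/3}.\tag{A.7}
$$

Let $\mathcal K_\mu$ be the integral operator on $L^2(P)$ with the symmetric kernel $|k_\mu|^2$. This kernel vanishes when $w=0$. By (A.1) and (A.3),
$$
\mathbb E\big[|k_\mu(z,Z')|^2\|W'\|^2\big]\le\gamma\|\Sigma G_\mu w\|^2\le\|w\|^2.
$$
The Schur test with weight $\|w\|^2$ gives $\|\mathcal K_\mu\|\le1$. By (A.6), its Hilbert–Schmidt norm is at most $C$. Therefore
$$
\text{the kernel of }\mathcal K_\mu^s\text{ has }L^2\text{ norm at most }C\text{ for every }s\ge1.\tag{A.8}
$$

*Reducing the graph.* The edges common to both paths form $r+1$ vertex-disjoint segments, some of which may be single vertices. There are $2r$ other edges, which we call single edges.

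An interior vertex of a segment appears in no factor outside that segment, so we integrate it out. A segment with $s\ge1$ edges then becomes one edge joining its ends. By the Cauchy–Schwarz inequality, the kernel on this edge is bounded pointwise by the geometric mean of the kernels of $\mathcal K_\mu^s$ and $\mathcal K_\nu^s$. By (A.8), its $L^2$ norm is at most $C$.

Give each segment kernel the exponent $q_F=2$. Give each single-edge kernel and each end factor the exponent $q_F=4$. There are at most $3r+5$ factors $F$, and each satisfies $\|F\|_{q_F}\le C$. Each path contributed exactly two factors at every vertex. Hence $\sum1/q_F=1$ over the factors at each remaining vertex.

The reduced graph has degree at most four. It has no parallel edges, because a single edge joining the ends of a segment would either be a common edge or close a cycle in one of the paths.

*Cancellation on an induced matching.* Choose single edges greedily. After each choice, discard all edges that touch its endpoints or their neighbors. Each step removes at most $1+6+18=25$ edges. We obtain a matching $\mathcal M$ of at least $2r/25$ single edges such that no other edge joins two matched vertices.

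Condition on the unmatched variables. The expectation over the matched variables then factors over the edges of $\mathcal M$. Apply (A.7) to each such edge, with $H$ and $H'$ the products of the other factors at its two endpoints.

At a matched vertex, the reciprocal exponents of these other factors sum to $3/4$. Hölder's inequality therefore bounds $\|H\|_{4/3}$ by the product of their $L^{q_F}$ norms in that variable. Each such partial norm depends on at most one unmatched variable, and its $L^{q_F}$ norm equals $\|F\|_{q_F}$.

Finally, apply Finner's inequality to the unmatched variables. The total is at most
$$
n^{-|\mathcal M|/2}C^{3r+5}\le(Cn^{-1/25})^r.\qquad∎
$$

### A.5 The Filter and the Optimized Rate

*Proof of Proposition 3.2.* Let $f$ be the function in (5) with $K=\lfloor\log n/(4h)\rfloor$. Then $\|f\|_\Gamma\le2n^{(1-\alpha)/4}$, and $|f|\le2e^hn^{-\alpha/4}$ on $[1/\kappa,1]$. Write $f=\sum_kc_k(\lambda-1)^k$ and $N=\lceil4\log n/\log\gamma\rceil$. Define the de la Vallée-Poussin mean
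$$
Vf=\sum_{k\le2N}\min\{1,\,2-k/N\}\,c_k(\lambda-1)^k.
$$
It equals twice one Fejér mean minus another, so $\|Vf\|_\Gamma\le3\|f\|_\Gamma$. For $|\lambda-1|\le1$ and large $n$, Cauchy's estimate gives
$$
|f-Vf|\le\|f\|_\Gamma\sum_{k>N}\gamma^{-k/2}\le1/n.
$$
The polynomial $\tilde f=Vf+1-Vf(0)$ thus satisfies $\tilde f(0)=1$ and $\|\tilde f\|_\Gamma\le7n^{(1-\alpha)/4}$. On $[1/\kappa,1]$, it satisfies $|\tilde f|\le4e^hn^{-\alpha/4}$. Take $g^\kappa=\tilde f^{\,2}$. ∎

*Proof of Theorem 3.3.* For $\gamma>1$, insert (10) into (9).

For $\gamma<1$, apply Theorem 3.1 with $\vartheta=1-1/\kappa$ and $R=1-(1-\sqrt\gamma)/\kappa<1$. With $N=\lceil\kappa\log n\rceil$, the polynomial $(1-g)/\lambda=\sum_{k<N}(1-\lambda)^k$ is bounded by $1/(1-R)$ on $\Gamma$. The variance is therefore $O(1/n)$. The bias is at most $\kappa M\vartheta^N\le\kappa M/n$. ∎

## B. Proof of Adaptive Inference

*Proof of Theorem 4.1.* Write $\Delta_j=\Delta(g_j)\ge0$ and
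$$
\epsilon_j=|\widehat\beta_v(g_j)-\mathbb E\widehat\beta_v(g_j)|+|\widehat\Delta(g_j)-\Delta_j|.
$$
By (10), $\|g_j\|_\Gamma\le49\sqrt n\,s_j$. Theorem 3.1 gives $\|\epsilon_j\|_2\le As_j$, where $A\ge1$ does not depend on the condition number. Let $w_*=\min_j(\Delta_j+s_j)$, attained at $j_*$.

*The oracle value.* For $P\in\mathcal P(n,p,\gamma,\kappa)$, take $j=\lfloor\frac12\alpha(\kappa,\gamma)\log n\rfloor$. If $j\ge1$, then $\kappa_{(j)}\ge\kappa$. Since $h$ decreases in $\kappa$, (10) gives $\Delta_j\le8(1+M^2)e^{2h(\kappa,\gamma)}s_j$. This bound also holds for $j=0$. As $s_j\le e\,n^{-\alpha(\kappa,\gamma)/2}$,
$$
w_*\le C_\kappa n^{-\alpha(\kappa,\gamma)/2}.\tag{B.1}
$$

*Risk.* By (8) and (11), $\operatorname{dist}(\beta_v,I_j)\le\kappa_0\epsilon_j$. The projection of a point $x$ onto an interval $I$ lies between $x$ and every point of $I$. Its distance from $\beta_v$ is therefore at most $\max\{|x-\beta_v|,\operatorname{dist}(\beta_v,I)\}$.

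After the projection onto $I_{j_*}$, the error is at most $|I_{j_*}|+\kappa_0\epsilon_{j_*}$. Applying the preceding observation to the later projections gives
$$
|\widehat\beta_v^{\rm ad}-\beta_v|\le2\kappa_0(w_*+\epsilon_{j_*})+\kappa_0\sum_{j\ge j_*}\epsilon_j.
$$
Since $\sum_{j\ge j_*}s_j\le2s_{j_*}\le2w_*$, we obtain
$$
\|\widehat\beta_v^{\rm ad}-\beta_v\|_2\le6A\kappa_0w_*.\tag{B.2}
$$
Also, $\mathbb E\widehat w\le w_*+\mathbb E\epsilon_{j_*}\le2Aw_*$. Together with (B.1), these inequalities prove the risk and length bounds.

*Coverage.* Let $u=10A/\varepsilon$. If $\widehat w\le w_*/u$, then some $j$ has $s_j\le w_*/u$ and
$$
w_*\le\Delta_j+s_j\le\widehat w_j+\epsilon_j\le w_*/2+\epsilon_j.
$$
Markov's inequality gives
$$
P(\widehat w\le w_*/u)\le\frac2{w_*}\sum_{j:\,s_j\le w_*/u}As_j\le\frac{4A}u.
$$
By (B.2), $P(|\widehat\beta_v^{\rm ad}-\beta_v|>u\kappa_0w_*)\le6A/u$. Outside these two events, the error is at most $\kappa_0u^2\widehat w$. Their total probability is at most $\varepsilon$. ∎

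## C. Proof of the Lower Bound

We use the following result of Lu (2026, Appendices B.1 and B.2). Fix $\kappa>1$, and let $p/n'$ stay in a compact subset of $(1,\infty)$. For every unit vector $v$ and large $n'$, there are two priors on centered Gaussian linear models with these properties:

- Both are supported on models with $\kappa^{-1}I\preceq\Sigma\preceq I$, $\|\beta\|\le1/2$ and noise variance at most $1/4$.
- Under prior $j\in\{0,1\}$, the target $\beta_v$ equals a constant $b_j$, and $|b_1-b_0|\gtrsim(n')^{-\alpha(\kappa,p/n')/2}$.
- The two mixture laws of $n'$ observations have total variation distance at most $1/3$.

*Proof of Theorem 5.1.* Put $t=\gamma n/(p+2)\in[1,M^4/3]$ and $n'=\lceil n/t+n^{2/3}\rceil$. Given an observation $(X',Y')$ from one of the Gaussian models above, set
$$
(X,Y)=\sqrt t\,\eta\,(X',Y'),
$$
where $\eta$ is an independent Bernoulli$(1/t)$ variable.

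This transformation preserves $\Sigma$ and $\beta$. The fourth moments in (2) are at most $3t\le M^4$. The left side of (3) equals $t(p+2)\Sigma=\gamma n\Sigma$. The new law therefore belongs to $\mathcal P(n,p,\gamma,\kappa)$.

Among $n$ such observations, more than $n'$ are nonzero with probability $o(1)$. Outside that event, they can be generated from $n'$ Gaussian observations and independent coin flips. The two new mixtures thus have total variation distance at most $2/5$ for large $n$. Since $n'\asymp n$, $p/n'=\gamma+O(n^{-1/3})$ and $\alpha$ is smooth, we have $|b_1-b_0|\gtrsim n^{-\alpha(\kappa,\gamma)/2}$.

By Le Cam's argument, every estimator errs by at least $|b_1-b_0|/2$ with probability at least $3/10$ under one of the mixtures. An interval with coverage $3/4$ contains both $b_0$ and $b_1$ with probability at least $3/4+(3/4-2/5)-1=1/10$ under the first mixture. This proves both assertions. ∎

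## D. Proofs for Nonlinear Estimating Equations

Let $B(\theta,s)$ denote the open ball of radius $s$ in $\mathbb C^p$. By Assumption 6.1, Cauchy's formula and Fubini's theorem, the derivatives of $\xi(Z,\cdot)$ are square integrable and commute with expectation. In particular, $\bar\xi$ is holomorphic on $\Omega$, with $\|\bar\xi\|\le M$. Set
$$
r=\frac{\ell\omega^2}{32M},\qquad\delta=\frac{\ell r}{4(M+B+2)}.
$$

### D.1 The Ridge Path

**Lemma D.1.** *For $t_0\in[0,1]$, equation (12) has a unique solution $\theta_0$ in $\mathbb B$, and $\|\theta_0\|\le\|\beta\|$. Let $|t-t_0|<\delta$, and let $g$ be holomorphic and bounded by $\delta$ on $B(\theta_0,2r)$. Then*
$$
(1-t)\theta+t(\bar\psi+g)(\theta)=0\tag{D.1}
$$
*has a unique solution within distance $r$ of $\theta_0$, and its Jacobian there is invertible. The solution is holomorphic in $t$ and in any parameters on which $g$ depends holomorphically. In particular, $\theta(t)$ and $F(t)$ extend holomorphically to $\mathcal S$, with $|F|\le M$.*

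*Proof.* Put $\Psi_t(\theta)=(1-t)\theta+t\bar\psi(\theta)$. For $t_0=1$, take $\theta_0=\beta$. For $t_0<1$, Brouwer's theorem gives a fixed point $\theta_0$ of the map $\theta\mapsto\operatorname{Proj}_{\mathbb B}(\theta-\Psi_{t_0}(\theta))$. It satisfies $\langle\Psi_{t_0}(\theta_0),\beta-\theta_0\rangle\ge0$.

Monotonicity gives $\langle\bar\psi(\theta_0),\beta-\theta_0\rangle\le0$. Hence $\langle\theta_0,\beta-\theta_0\rangle\ge0$, and $\|\theta_0\|\le\|\beta\|<B$. The projection is inactive, so $\Psi_{t_0}(\theta_0)=0$. The map $\Psi_{t_0}$ is $\ell$-strongly monotone on $\mathbb B$. Its zero is therefore unique, and $H=D\Psi_{t_0}(\theta_0)$ satisfies $\|H^{-1}\|\le1/\ell$.

With $\theta=\theta_0+x$, equation (D.1) is equivalent to $x=N(x)$, where
$$
N(x)=-H^{-1}\Big[t_0\{\bar\psi(\theta)-\bar\psi(\theta_0)-D\bar\psi(\theta_0)x\}+(t-t_0)\{\bar\psi(\theta)-\theta\}+tg(\theta)\Big].
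$$
For $\|x\|<2r$, Cauchy's estimate on $B(\theta_0,\omega)$ gives
$$
\|N(x)\|\le\ell^{-1}\{8Mr^2/\omega^2+\delta(M+B+2)\}=r/2.
$$
A second application gives $\|DN(x)\|\le1/2$ for $\|x\|\le r$. Thus $N$ is a contraction of this closed ball, and the Jacobian $H(I-DN)$ is invertible. The iterates from zero converge uniformly, which proves holomorphic dependence.

For $g=0$ and $t\in[0,1]$, the iterates are real and converge to the unique solution in $\mathbb B$. By the identity theorem, the local solutions agree on overlapping disks. ∎

### D.2 Derivatives in the Distribution

Write $F(t;g)$ for the value in (12) when $\bar\xi$ is replaced by $\bar\xi+g$. Define
$$
h_m(t;z_1,\ldots,z_m)=\frac{\partial^m}{\partial s_1\cdots\partial s_m}F\Big(t;\sum_{i=1}^ms_i\,\xi(z_i,\cdot)\Big)\Big|_{s=0}.
$$
By Lemma D.1, this function is holomorphic in $t\in\mathcal S$.

A single $\xi(Z,\cdot)$ can have a very large supremum norm. However, the $L^2$ norm of $h_m$ depends only on its second moments. We may therefore replace it by a complex Gaussian function, using the isometry of Bargmann (1961).

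**Lemma D.2.** *For $t\in\mathcal S$ and $1\le m\le p+1$,*
$$
\|h_m(t;Z_1,\ldots,Z_m)\|_2^2\le m!\,C^mp^{m-1}.
$$

*Proof. Finite-dimensional reduction.* Fix $t$, and choose $t_0\in[0,1]$ with $|t-t_0|<\delta$. Let $\mathcal E$ be the space of polynomial maps $\mathbb C^p\to\mathbb C^{p+1}$ of degree at most $m$, with the supremum norm on $B(\theta(t),\omega/4)$. This ball contains $B(\theta_0,2r)$. By Lemma D.1, the map $g\mapsto F(t;g)$ is holomorphic and bounded by $M+1$ for $\|g\|_{\mathcal E}<\delta$. Let $S$ be its $m$th derivative at zero. Cauchy's estimate in two variables gives
$$
|S[g,g',\ldots,g']|\le(m-1)!\,(M+1)(2/\delta)^m\|g\|_{\mathcal E}\|g'\|_{\mathcal E}^{m-1}.\tag{D.2}
$$

Let $\tilde\xi_i\in\mathcal E$ be the Taylor polynomial of $\xi(Z_i,\cdot)$ of degree $m$ at $\theta(t)$. Differentiating the implicit equation $m$ times uses no higher derivatives, so $h_m=S[\tilde\xi_1,\ldots,\tilde\xi_m]$. Apply Cauchy's formula at radius $3\omega/4$ to each homogeneous term. With Minkowski's inequality, this gives
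$$
\|u^\top\tilde\xi_1(\theta)\|_2\le M\|u\|\sum_{j\ge0}(2/3)^j=3M\|u\|\qquad\text{for }\theta\in B(\theta(t),\omega/2).\tag{D.3}
$$
The dual unit ball of $\mathcal E$ is the closed convex hull of the evaluations $g\mapsto u^\top g(\theta)$, with $\|u\|=1$ and $\theta\in B(\theta(t),\omega/4)$. Hence every linear functional $\Lambda$ on $\mathcal E$ satisfies
$$
\|\Lambda(\tilde\xi_1)\|_2\le3M\|\Lambda\|.\tag{D.4}
$$

*Gaussian replacement.* Write $\tilde\xi_1=\sum_j\eta_j(Z_1)\mathsf e_j$ as a finite sum, with $\eta_j$ orthonormal in complex $L^2(P)$ and $\mathsf e_j\in\mathcal E$. Let $\mathsf G=\sum_j\zeta_j\mathsf e_j$, where the $\zeta_j$ are independent standard circular complex Gaussian variables, independent of the data. For a symmetric $k$-linear form $S'$, Wick's formula gives
$$
\mathbb E|S'[\mathsf G,\ldots,\mathsf G]|^2=k!\sum_{j_1,\ldots,j_k}|S'[\mathsf e_{j_1},\ldots,\mathsf e_{j_k}]|^2=k!\,\mathbb E|S'[\tilde\xi_1,\ldots,\tilde\xi_k]|^2.
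$$
Apply this identity to the last $m-1$ arguments of $S$. Then (D.4) and (D.2) yield
$$
\|h_m\|_2^2=\frac{\mathbb E|S[\tilde\xi_1,\mathsf G,\ldots,\mathsf G]|^2}{(m-1)!}\le(m-1)!\,C^m\,\mathbb E\|\mathsf G\|_{\mathcal E}^{2(m-1)}.\tag{D.5}
$$

*The Gaussian supremum.* By (D.3), for $\theta\in B(\theta(t),\omega/2)$, the vector $\mathsf G(\theta)\in\mathbb C^{p+1}$ has covariance at most $9M^2I$. Therefore
$$
\mathbb E\|\mathsf G(\theta)\|^{2p}\le(9M^2)^p(p+1)\cdots(2p)\le(18M^2p)^p.
$$
The function $\|\mathsf G(\cdot)\|^{2p}$ is subharmonic on $\mathbb R^{2p}$. Its value at a point of $B(\theta(t),\omega/4)$ is thus at most $4^p$ times its average over $B(\theta(t),\omega/2)$. It follows that $\mathbb E\|\mathsf G\|_{\mathcal E}^{2p}\le(72M^2p)^p$. Since $m-1\le p$, Jensen's inequality and (D.5) complete the proof. ∎

### D.3 The Rate and the Examples

*Proof of Theorem 6.2.* For $|s|<1$, we have
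$$
-\tfrac\delta2\log2<\operatorname{Re}\chi(s)<1+\tfrac\delta2\log2,\qquad|\operatorname{Im}\chi(s)|<\pi\delta/4.
$$
Thus $\chi$ maps the unit disk into $\mathcal S$, and the Taylor coefficients of $F\circ\chi$ are bounded by $M$. Since $\chi(q)=1$, the bias satisfies
$$
|T^{(K)}-\bar\tau(\beta)|\le Mq^{K+1}/(1-q).\tag{D.6}
$$

Expression (13) is a fixed linear combination of derivatives of $F$ at $t=0$. These commute with the derivatives that define $h_m$. The $m$th derivative in Lemma A.1 is therefore obtained from (13) by replacing $F$ with $h_m(\cdot\,;Z_1,\ldots,Z_m)$. By Cauchy's formula and Minkowski's inequality, its $L^2$ norm is at most $(1-q)^{-1}\sup_{t\in\mathcal S}\|h_m(t;Z_1,\ldots,Z_m)\|_2$.

We take $C_0\ge e$, so that $K+1\le n\le p$. Lemmas A.1 and D.2, together with $(n)_m\ge(n/e)^m$, give
$$
\operatorname{Var}\widehat T^{(K)}\le\sum_{m=1}^{K+1}\frac{C^mp^{m-1}}{n^m}\le\frac Cn\Big(\frac{C_0p}n\Big)^K\le Cn^{-1/2}
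$$
when $C_0$ is large enough. By (D.6), the squared bias is at most $Cn^{-\log(1/q)/\log(C_0p/n)}$. Both terms are bounded by $Cn^{-c/\log(2p/n)}$. ∎

*Proof of Corollary 6.3.* Take $B=M_0+1$ and $\omega=1/(4M_0)$. We use the following estimating functions, each of which has mean zero at $\beta$.

- For logistic regression with $y\in\{-1,1\}$, take $\psi=-yx\,e^{-yx^\top\theta/2}$. This comes from the exponential loss (Friedman et al., 2000).
- For probit regression with $y\in\{0,1\}$, take $\psi=x\{\Phi(x^\top\theta)-y\}$, where $\Phi$ is the standard normal distribution function.
- For log-linear regression, take $\psi=x(e^{x^\top\theta}-y)$.

In these three cases $\tau=v^\top\theta$. For the treatment effect, code the treatment as $d\in\{-1,1\}$. Use the logistic function $\psi$ with $d$ in place of $y$, and take $\tau=d\,y\,(1+e^{-dx^\top\theta})$. Then $\bar\tau(\beta)$ is the inverse propensity formula for the average treatment effect.

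All these functions are entire in $\theta$. On $\Omega$, we have $\|\operatorname{Re}\theta\|\le B+1$ and $\|\operatorname{Im}\theta\|\le\omega$. The exponential factors have bounded fourth moments by sub-Gaussianity. So does the probit factor, because $|\Phi(s+is')|\le2e^{s'^2}$ for real $s,s'$. The Cauchy–Schwarz inequality now gives the first part of Assumption 6.1.

For the second part, each Jacobian has the form $\mathbb E[XX^\top V]$ with $V>0$. For every fixed $L$, the weight $V$ is bounded below on the event $\{|X^\top\theta|\le L\}$. For a large constant $L$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[(u^\top X)^2\mathbf 1\{|X^\top\theta|\le L\}\big]\ge\frac1{2M_0}
$$
for all unit vectors $u$ and all $\theta\in\mathbb B$. This proves strong monotonicity with a constant depending only on $M_0$. ∎
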